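\documentclass{article}

\usepackage[letterpaper,margin=0.95in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}

\title{``Switch off and swap'': A short proof that random interpolating networks generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Draw a width-$W$, depth-$D$ ReLU network uniformly from those with weights in $[-M,M]$ that fit $n$ labeled points. Madhow and Wang proved that its risk is $\tilde O(wdWD/n)$ whenever some $w$-by-$d$ network, the witness, approximates the ground truth. We give a self-contained proof of this theorem in about a page. We first \textbf{switch off} the surplus neurons, using an event that does not depend on the witness. We then compare the remaining narrow network with the witness by \textbf{swapping} their layers one at a time. The stability certificates and recurrences of the original proof are not needed, and the rate improves to $\tilde O((wWD+w^2dD)/n)$. The same two steps also handle corrupted labels.
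\end{abstract}

\section{Introduction}

A large neural network can fit its training data in many ways, and some of them predict badly. To measure how much the architecture alone favors the good ones, we can remove the optimizer and pick an interpolating parameter at random. \citet{buzaglo} showed that this rule generalizes when the weights are quantized and the labels come from a narrow network. \citet{madhow} proved the corresponding theorem for deep networks with continuous weights.

The continuous proof is considerably longer than the discrete one. It embeds the narrow witness in the wide architecture and silences each surplus neuron with a bias close to $-M$. That bias must outweigh the incoming signal, so the proof needs a bound on the activations of every perturbation of the witness. This leads to a notion of ``structured stability'' with three constants, a ``lift'' with two radii that depend on those constants, and three recurrences to estimate them. We ask:
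\begin{center}
\textbf{does silencing the surplus neurons require any information about the witness?}
\end{center}
It requires only the width, and this separates the proof into two independent elementary facts. Our findings are as follows.

\medskip
\noindent\textbf{Noiseless labels.} Theorem~\ref{thm:main} recovers the main theorem of \citet[Theorem~3]{madhow}, under the same hypotheses and with the explicit constant $C_0=p+s+2$. Here $p$ and $s$ are the input and output dimensions. It also shows that the witness depth $d$ need not multiply the ambient width $W$. The whole proof is Section~\ref{sec:proof}.

\medskip
\noindent\textbf{Corrupted labels.} Theorem~\ref{thm:noisy} recovers their extension to adversarial label noise from the same two lemmas. It plays no part in the proof of Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Key techniques.} ReLU activations are nonnegative, so nonpositive weights silence a neuron however large its inputs are. Beyond the first layer this costs $w+1$ coin flips per surplus neuron. What remains is a uniformly random network of width $w$. Replacing one of its layers changes its output by at most the size of the change times a product of layer norms. The near-identity layers that extend the witness to depth $D$ contribute less than $3$ to this product.

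\subsection{Related work}

The theorem and the identity padding come from \citet{madhow}. So does the memorization gadget in the appendix, where we use tents in place of their trapezoids. Our last step, from prior mass to risk, is the same as theirs. It is a standard Occam argument; compare \citet{mcallester} and \citet[Lemma~3.2]{buzaglo}.

Silencing ReLU neurons by the signs of their weights is an idea we take from \citet{nagayasu}, who bound the coefficient of $\log n$ in the Bayesian free energy. \citet{wangyang} apply that bound to Gibbs posteriors. In both works the cost of the surplus neurons is left inside an unquantified additive constant. The set whose volume Nagayasu and Watanabe estimate fixes the sign of every weight into a surplus neuron, which would cost order $W^2D$ here. Like Madhow and Wang, we leave the weights out of surplus neurons free. Lemma~\ref{lem:swap} is a variant of the perturbation bound of \citet[Lemma~2]{neyshabur}, and we prove it in full. Our contribution is to show that these two known devices replace the stability and lifting analysis and give a sharper bound.

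\section{Preliminaries}

A parameter $\theta$ of width $w$ and depth $d$ consists of matrices $V_1\in\R^{w\times p}$ and $V_2,\dots,V_d\in\R^{w\times w}$, biases $b_1,\dots,b_d\in\R^w$, and a readout $R\in\R^{s\times w}$. With $\sigma(z)=\max\{z,0\}$ applied entrywise, it computes
\[
h_0=x,\qquad h_k=\sigma(V_kh_{k-1}+b_k),\qquad g_\theta(x)=Rh_d.
\]
It has $N_{w,d}=w^2(d-1)+w(d+p+s)$ entries. Let $\mathcal C_M(w,d)$ be the set of such parameters with all entries in $[-M,M]$. We fix $M\ge1$ and an ambient width $W$ and depth $D$, and write $P$ for the uniform probability measure on $\mathcal C_M(W,D)$.

Inputs lie in $\mathcal X=[-X,X]^p$, and $B:=pX+1$. An unmarked norm $\|\cdot\|$ is the $\ell_1$ norm of a vector, or the induced norm of a matrix, which is its largest absolute column sum. Thus $\|(x,1)\|\le B$ for $x\in\mathcal X$.

\section{Regression setting}

The inputs $x_1,\dots,x_n$ are drawn independently from a distribution $\mu_X$ on $\mathcal X$ and carry labels $y_i\in\R^s$. For a measurable ground truth $f$ and a precision $\tau>0$, the interpolating set and the risk are
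\[
S:=\Bigl\{\phi\in\mathcal C_M(W,D):\max_i\|g_\phi(x_i)-y_i\|_\infty\le\tau\Bigr\},
\qquad
\Delta_\tau(\phi):=\Pr_{x\sim\mu_X}\bigl[\|g_\phi(x)-f(x)\|_\infty>\tau\bigr].
\]
The learner draws $\hat\theta\sim P(\,\cdot\mid S)$, and returns $0$ if $P(S)=0$. A \textbf{witness} is a parameter $\theta\in\mathcal C_M(w,d)$, with $w\le W$ and $d\le D$, such that $\|g_\theta(x)-f(x)\|_\infty\le\tau/2$ on $\supp(\mu_X)$. The cost of reducing the width from $W$ to $u$ will be
\[
\kappa_u:=(W-u)\bigl[(u+1)D\log2+(p+1)\log B\bigr].
\]

\subsection{Regression with noiseless labels}

\begin{theorem}[Noiseless labels]\label{thm:main}
Suppose that $y_i=f(x_i)$ for all $i$ and that there is a witness $\theta\in\mathcal C_M(w,d)$. Put $q:=12DB(2Mw)^{d+2}\max\{1,\tau^{-1}\}$. Then for every $\delta\in(0,1)$,
\begin{equation}\label{eq:main}
\Pr_{x^n,\hat\theta}\left[\Delta_\tau(\hat\theta)\ge\frac{\kappa_w+N_{w,D}\log q+\log\frac1\delta}{n}\right]\le\delta.
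\end{equation}
Moreover,
\begin{equation}\label{eq:constants}
\begin{gathered}
\kappa_w+N_{w,D}\log q\le(p+s+2)\,wWD\log q,\\
\log q\le(d+2)\log\bigl(16MwD(pX+2)\max\{1,\tau^{-1}\}\bigr).
\end{gathered}
\end{equation}
\end{theorem}

Substituting \eqref{eq:constants} into \eqref{eq:main} gives exactly Theorem~3 of \citet{madhow}, with $C_0=p+s+2$ and $q_{\mathrm{eff}}=q$. The bound \eqref{eq:main} is stronger because $W$ enters only through $\kappa_w$, which does not involve $d$, $M$ or $\tau$. For fixed $p$, $s$ and $X$, its complexity term is $O(wWD)+\tilde O(w^2dD)$, where $\tilde O$ hides logarithms. Once $W\ge wd$, continuous weights therefore enjoy the rate $\tilde O(wWD/n)$ known for quantized weights.

\subsection{Regression with corrupted labels}

Now let $y_i=f(x_i)+c_i$. An adversary chooses the vectors $c_i\in[-\Gamma,\Gamma]^s$ after seeing the inputs, and at most $m\le n$ of them are nonzero.

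\begin{theorem}[Corrupted labels]\label{thm:noisy}
Let $n\ge2$ and $\delta\in(0,1)$. Suppose that the first coordinate of $x\sim\mu_X$ satisfies $\Pr[x[1]\in I]\le\Lambda|I|$ for every interval $I$, and that there is a witness $\theta\in\mathcal C_M(w,d)$. Put
\[
\ell:=\frac{\delta}{6\Lambda n(n-1)},\qquad
u:=w+2+2s+3\Bigl\lceil\frac mD\Bigr\rceil,\qquad
\bar q:=60B(3Mu)^d(MuD)^6\max\{1,\tau^{-1}\}.
\]
If $W\ge u$ and $M\ge\max\{1,X+2\ell,\Gamma/\ell\}$, then
\[
\Pr_{x^n,\hat\theta}\left[\Delta_\tau(\hat\theta)\ge\frac{\kappa_u+N_{u,D}\log\bar q+m\log(en)+\log\frac2\delta}{n}\right]\le\delta.
\]
\end{theorem}

Since $uD\le(2s+6)(wD+m)$, the numerator is $O_{p,s}\bigl(W(wD+m)\log(n\bar q)+\log\frac1\delta\bigr)$. This is Theorem~6 of \citet{madhow}, as stated formally in their Appendix~F. We prove it in Appendix~\ref{apdx:noisy}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

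\noindent\textbf{Switching off the surplus neurons.}
With probability at least $e^{-\kappa_u}$, a random wide network is a random network of width $u$.

\begin{lemma}[Switch off]\label{lem:off}
Let $\phi\sim P$, and let $\psi\in\mathcal C_M(u,D)$ be the subnetwork formed by the first $u\le W$ neurons of each layer. There is an event of probability at least $e^{-\kappa_u}$, independent of $\psi$, on which $g_\phi=g_\psi$ throughout $\mathcal X$.
\end{lemma}

\begin{proof}
Call the other neurons surplus, and require the following of each one.
\begin{itemize}
\item In the first layer, its weights lie in $[-M/B,M/B]$ and its bias is at most $-M+M/B$. This has probability $\frac12B^{-(p+1)}$.
\item In a later layer, its bias and its $u$ weights from neurons of $\psi$ are nonpositive. This has probability $2^{-(u+1)}$.
\end{itemize}
These conditions concern distinct entries of $\phi$, none of them in $\psi$. Their intersection is therefore independent of $\psi$ and has probability at least $e^{-\kappa_u}$.

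A surplus neuron in the first layer has preactivation at most $pXM/B-M+M/B=0$, so it outputs zero. If the surplus neurons of one layer output zero, those of the next receive only nonpositive terms and output zero too. Deleting them all leaves the function unchanged.
\end{proof}

\noindent\textbf{Swapping layers.}
For matrices $A_1,\dots,A_L$ of compatible sizes, let $F_A(z):=A_L\sigma(A_{L-1}\cdots\sigma(A_1z))$.

\begin{lemma}[Swap]\label{lem:swap}
If $\|A_k-A'_k\|\le\epsilon$ and $\max\{1,\|A_k\|,\|A'_k\|\}\le a_k$ for every $k$, then
\[
\|F_A(z)-F_{A'}(z)\|\le L\,\epsilon\,\|z\|\,a_1\cdots a_L.
\]
\end{lemma}

\begin{proof}
Replace $A_k$ by $A_k'$ for one $k$ at a time, and recall that $\sigma$ is $1$-Lipschitz and fixes $0$. The vector entering layer $k$ has norm at most $a_1\cdots a_{k-1}\|z\|$. The replacement moves the output of that layer by at most $\epsilon$ times this norm, and the later layers magnify the move by at most $a_{k+1}\cdots a_L$. Sum over the $L$ replacements.
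\end{proof}

\noindent\textbf{The mass of the interpolating set.}
Extend the witness $\theta$ to depth $D$ by setting $V_k=I$ and $b_k=0$ for $d<k\le D$. This preserves $g_\theta$ because activations are nonnegative, and $\theta\in\mathcal C_M(w,D)$ because $M\ge1$. For any $\psi\in\mathcal C_M(w,D)$, coordinate $j$ of $g_\psi(x)$ equals $F_A((x,1))$, where
\begin{equation}\label{eq:matrices}
A_k=\begin{pmatrix}V_k&b_k\\0&1\end{pmatrix}\quad(k\le D),
\qquad
A_{D+1}=\begin{pmatrix}R[j,\cdot]&0\end{pmatrix}
\end{equation}
are built from the entries of $\psi$.

Suppose that $\|\psi-\theta\|_\infty\le2M/q$. Corresponding matrices of $\psi$ and $\theta$ then differ in norm by at most $\epsilon:=2Mw/q\le1/D$. For $d<k\le D$ the matrix of $\theta$ is the identity, so we may take $a_k=1+1/D$. For the other $d+1$ indices we may take $a_k=2Mw$, since every column sum is at most $Mw+1$. As $(1+1/D)^D<3$, Lemma~\ref{lem:swap} gives, for all $x\in\mathcal X$,
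\begin{equation}\label{eq:close}
\|g_\psi(x)-g_\theta(x)\|_\infty\le(D+1)\cdot\frac{2Mw}{q}\cdot B\cdot3(2Mw)^{d+1}\le\frac\tau2.
\end{equation}
Almost surely all $x_i$ lie in $\supp(\mu_X)$, and then every such $\psi$ fits every label to within $\tau$.

Now apply Lemma~\ref{lem:off} with $u=w$. The entries of the subnetwork $\psi$ are independent and uniform on $[-M,M]$. Each lies within $2M/q$ of the matching entry of $\theta$ with probability at least $1/q$, even when that entry is $\pm M$. Hence, almost surely,
\[
P(S)\ge v:=e^{-\kappa_w}q^{-N_{w,D}}.
\]

\noindent\textbf{From mass to risk.}
A fixed $\phi$ belongs to $S$ with probability $(1-\Delta_\tau(\phi))^n$. By Tonelli's theorem,
\begin{equation}\label{eq:occam}
\Pr[\Delta_\tau(\hat\theta)\ge t]
=\E_{x^n}\frac{P(S\cap\{\Delta_\tau\ge t\})}{P(S)}
\le\frac1v\int_{\{\Delta_\tau\ge t\}}\Pr_{x^n}[\phi\in S]\,dP(\phi)
\le\frac{e^{-nt}}{v}.
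\end{equation}
Taking $nt=\log\frac1v+\log\frac1\delta$ proves \eqref{eq:main}.

For \eqref{eq:constants}, put $K:=(w+1)D+p+s\le(p+s+2)wD$. Then $N_{w,D}\le wK$, and $\kappa_w\le(W-w)K\log q$ because $q\ge\max\{2,B\}$. Together these give the first inequality. The second follows from $12r\le(8r)^{d+2}$ with $r=DB\max\{1,\tau^{-1}\}\ge1$. \qed

\begin{remark}[Stable witnesses]
The value of $q$ enters the proof of \eqref{eq:main} only through \eqref{eq:close}. So $q$ may be replaced there by $2M/\rho$, for any radius $\rho\in(0,2M]$ within which perturbing the depth-$D$ witness moves its output by at most $\tau/2$. A witness with $(H,L,C)$ structured stability in the sense of \citet{madhow} allows $\rho=\min\{1,1/C,\tau/(2L)\}$. Their faster rates for stable witnesses therefore follow as well, and the activation bound $H$ is not used.
\end{remark}

\section{Conclusion}

Surplus width and sensitivity to perturbation can be paid for separately. The first is a count of signs that depends on the witness only through its width. The second is a product of matrix norms that does not depend on $W$. Separating them shortens the proof of the theorem of \citet{madhow} and removes the witness depth from the term that grows with $W$. We have not revisited their results on classification or unrealizable targets, and we do not claim that the term $wWD$ is optimal.

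\subsection*{AI use statement}

The text and proofs of this paper were produced by an AI system. Ideas taken from earlier work are credited in Section~1.1.

\appendix

\section{Proof of Theorem~\ref{thm:noisy}}\label{apdx:noisy}

\noindent\textbf{Memorization gadget.}
Write $r_i=x_i[1]$. Let $\mathcal G$ be the event that all $x_i$ lie in $\supp(\mu_X)$ and $|r_i-r_j|\ge2\ell$ whenever $i\ne j$. It fails with probability at most $\binom n2\cdot4\Lambda\ell=\delta/3$. The tent
\[
T_i(r):=\frac{\sigma(r-r_i+2\ell)-2\sigma(r-r_i)+\sigma(r-r_i-2\ell)}{2\ell}
\]
is nonnegative, equals $1$ at $r_i$, and vanishes when $|r-r_i|\ge2\ell$. On $\mathcal G$, the function $g_\theta(x)+\sum_ic_iT_i(x[1])$ therefore fits every label to within $\tau/2$.

To realize this function, split the corrupted indices into $D$ groups of size at most $\lceil m/D\rceil$. Beside the padded witness, place three kinds of neurons in each layer.
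\begin{itemize}
\item Two \emph{copies} compute $\sigma(\pm x[1])$ in layer $1$ and pass these values on with weight $1$.
\item The $3\lceil m/D\rceil$ \emph{hinges} of layer $k$ compute the ReLU terms of the tents in group $k$. They read $x[1]$ from the input or from the difference of the copies. Unused hinges have zero weights and bias.
\item The $2s$ \emph{accumulators} are zero in layer $1$. In layer $k+1$ they add the nonnegative vectors $\sum_i\sigma(c_i)T_i$ and $\sum_i\sigma(-c_i)T_i$, summed over group $k$, to their previous values.
\end{itemize}
The readout adds $g_\theta$, the difference of the two accumulated vectors, and the terms $c_iT_i$ of group $D$. Every new entry has magnitude at most $\max\{1,X+2\ell,\Gamma/\ell\}$, so this defines a parameter $\theta^\dagger\in\mathcal C_M(u,D)$.

\medskip
\noindent\textbf{Swapping after a change of scale.}
Put $\eta:=1/(MuD)$. Let $\Omega$ be the diagonal matrix of size $u+1$ with entry $\eta$ on the hinges, $\eta^2$ on the accumulators, and $1$ elsewhere. For every parameter in $\mathcal C_M(u,D)$, replace the matrices \eqref{eq:matrices} by
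\[
\Omega A_1,\qquad \Omega A_k\Omega^{-1}\quad(2\le k\le D),\qquad A_{D+1}\Omega^{-1}.
\]
The function is unchanged because $\sigma(\Omega z)=\Omega\sigma(z)$, and no entry grows by a factor larger than $\eta^{-2}$.

In the hidden layers of $\theta^\dagger$, every nonzero entry into or out of a hinge is multiplied by $\eta$, and the other entries are unchanged. These layers thus have norm at most $Mu+1$. For $d<k\le D$ the unchanged nonzero entries are ones on the diagonal, so the norm is at most $1+\eta Mu=1+1/D$.

Let $\psi\in\mathcal C_M(u,D)$ satisfy $\|\psi-\theta^\dagger\|_\infty\le2M/\bar q$. Its rescaled matrices differ from those of $\theta^\dagger$ by at most $\epsilon:=2Mu\eta^{-2}/\bar q\le1/D$ in norm. Apply Lemma~\ref{lem:swap} with $a_k=3Mu$ for $k\le d$, with $a_k=1+2/D$ for $d<k\le D$, and with $a_{D+1}=M\eta^{-2}$. For all $x\in\mathcal X$,
\[
\|g_\psi(x)-g_{\theta^\dagger}(x)\|_\infty
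\le2D\,\epsilon\,B\,(3Mu)^d\,e^2\,M\eta^{-2}
\le\frac{30B(3Mu)^d(MuD)^6}{\bar q}\le\frac\tau2.
\]
As in Section~\ref{sec:proof}, Lemma~\ref{lem:off} now gives $P(S)\ge\bar v:=e^{-\kappa_u}\bar q^{\,-N_{u,D}}$ on $\mathcal G$.

\medskip
\noindent\textbf{From mass to risk.}
Let $t$ be the threshold in the theorem. We may assume $t\le1$, since the risk never exceeds $1$. A fixed $\phi$ with $\Delta_\tau(\phi)\ge t$ can belong to $S$ only if $g_\phi$ is within $\tau$ of $f$ on some $n-m$ of the inputs. This has probability at most $\binom nme^{-t(n-m)}\le(en)^me^{-nt}$. Restricting the expectation in \eqref{eq:occam} to $\mathcal G$ gives
\[
\Pr[\Delta_\tau(\hat\theta)\ge t]\le\frac\delta3+\frac{(en)^me^{-nt}}{\bar v}=\frac\delta3+\frac\delta2<\delta.
\]
This proves Theorem~\ref{thm:noisy}. \qed

\end{document}
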